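\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptionH}{Assumption (H)}

\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Long-Time Sensitivity of Convex Sweeping Processes\\ with Velocity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the sweeping process $A_1\dot u+A_0u-f\in-\NN_C(\dot u)$ on $[0,T]$, where $A_0,A_1$ are symmetric positive semidefinite operators on a Hilbert space and $A_1$ is coercive. Thieu proved that the solution is a Lipschitz function of the initial value, with a modulus $O(\sqrt T)$ that is uniform in $f$. We determine how far this estimate can be improved for a fixed closed convex set $C$. The best such modulus is bounded in $T$ for every $A_0$ if and only if $C$ is an affine subspace or a finite-dimensional polyhedron. For every other $C$, no prescribed rate $o(\sqrt T)$ is valid for all $A_0$. For finite-dimensional $C$ we also find all growth orders that the modulus of a single process can have. Each occurs for a compact set in $\R^3$, while in the plane the modulus is either bounded or of order $\sqrt T$ along a sequence. For finite-dimensional polyhedra with fixed normals, we prove a Lipschitz estimate between nonempty solution sets that is uniform in $T$ and needs no coercivity.
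\end{abstract}

\noindent\textbf{AMS classification.} 49J40 $\cdot$ 47J22 $\cdot$ 34G25 $\cdot$ 49K40 $\cdot$ 52A20

\section{Introduction}

In a sweeping process with a velocity constraint, the moving set restricts the derivative of the unknown function instead of its position. Such models go back to Siddiqi and Manchanda~\cite{SM}. They arise in contact mechanics and in nonregular electrical circuits; see~\cite{AHT,AL}.

We use the formulation of Adly, Haddad and Thibault~\cite{AHT}. Throughout, $\HH$ is a real Hilbert space, the operators $A_0,A_1$ on $\HH$ are linear, bounded, symmetric and positive semidefinite, $f$ is continuous, and the sets $C(t)$ are nonempty, closed and convex. The problem is to find an absolutely continuous function $u$ such that
\begin{equation}\label{P}
\left\{\begin{array}{l}
A_1\dot u(t)+A_0u(t)-f(t)\in-\NN_{C(t)}(\dot u(t))\quad\text{a.e. }t\in[0,T],\\
u(0)=u_0.
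\end{array}\right.\tag{P}
\end{equation}
Its solution set is written $\Sol(P,u_0)$.

Existence and uniqueness theorems for~\eqref{P} are given in~\cite{AHT,AL,ATY}. Thieu~\cite[Theorems~3.1 and~3.2]{Thieu} studied the map $u_0\mapsto u$ from $C(0)$ to $\mathcal C^0([0,T],\HH)$, assuming that solutions exist. This map is Lipschitz with modulus $\sqrt{\|A_0\|/\alpha_0}$ if $A_0$ is coercive with constant $\alpha_0$, and with modulus $1+\sqrt{T\|A_0\|/(2\alpha_1)}$ if $A_1$ is coercive with constant $\alpha_1$. Neither modulus depends on $f$ or on the shape of the constraint. When $A_0$ has a kernel, as it does for a mechanical system with rigid modes, only the second estimate applies, and it deteriorates as $T$ grows.

Polyhedrality is known to improve stability in neighbouring problems. For Moreau's process with a translated polyhedron, Lipschitz estimates in $W^{1,1}$ are due to Desch and Turi~\cite{DT} and to Krej\v c\'\i\ and Vladimirov~\cite{KV}; see also~\cite{BC}. In discrete time, Meshulam~\cite{Mes} proved that projections onto finitely many affine subspaces of $\R^n$ have bounded orbits. Bauschke and Tung~\cite{BT} extended this to polyhedra, and G\"unt\"urk and Thao~\cite{GT} bounded the lengths of the orbits for linear subspaces. Unbounded but sublinear growth is known for products of matrices~\cite{GZ,PJ,VM}. We know of no earlier description of the constraints for which~\eqref{P} is stable uniformly in time, or of the growth that can occur otherwise.

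This paper gives both descriptions. For a constant set $C$ and a coercive $A_1$, let $L(T)$ be the best Lipschitz modulus that is valid for all $f$. We prove the following.
\begin{itemize}
\item $L$ is bounded for every $A_0$ if and only if $C$ is an affine subspace or a finite-dimensional polyhedron (Theorem~\ref{thm:char}).
\item For every other finite-dimensional $C$, some $A_0$ of rank one gives $\limsup_{T\to\infty}L(T)/\sqrt T>0$ (Theorem~\ref{thm:finite}). For every other infinite-dimensional $C$, any prescribed rate $o(\sqrt T)$ fails for some compact $A_0$ (Theorem~\ref{thm:infinite}).
\item For finite-dimensional $C$, the possible growth orders of $L$ on $[1,\infty)$ are exactly the nondecreasing functions $\omega$ such that $\omega(T)/T$ is nonincreasing and $1\le\omega(T)\le\sqrt T$. Three is the least dimension in which all of them occur (Theorems~\ref{thm:necessary}--\ref{thm:plane}).
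\item For finite-dimensional polyhedra, which may move while keeping their normals, coercivity can be dropped altogether: nonempty solution sets depend on $u_0$ in a Lipschitz way, uniformly in $T$ and $f$ (Theorem~\ref{thm:poly}). Among convex bodies in $\R^n$, only polytopes have this property for all $A_0,A_1$, even if $T$ is fixed (Proposition~\ref{prop:inviscid}).
\end{itemize}

Section~\ref{sec:prelim} contains a reduction and a linearization lemma. Polyhedra are treated in Section~\ref{sec:poly}, and the lower bounds for the other sets in Section~\ref{sec:lower}. Section~\ref{sec:growth} classifies the growth orders and ends with two questions. A short summary closes the paper.

\section{Preliminaries}\label{sec:prelim}

Let $C\subset\HH$ be nonempty, closed and convex. We write $d(x,C)$ for the distance to $C$ and $\PP_C$ for the projection onto $C$. The tangent cone $\TT_C(v)$ at $v\in C$ is the closure of $\R_+(C-v)$, and the normal cone $\NN_C(v)$ is its polar. The dimension of $C$ is that of $\spn(C-C)$. A \emph{finite-dimensional polyhedron} is the intersection of a finite-dimensional affine subspace with finitely many closed half-spaces. The operator $x\mapsto\ip ax a$ is denoted by $a\otimes a$. For positive functions on $[1,\infty)$, the relation $\varphi\asymp\psi$ means that $\varphi/\psi$ lies between two positive constants.

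We use three classical facts, which can be found in~\cite{Zar}. The first is the inequality
\begin{equation}\label{eq:firm}
\|\PP_C(x)-\PP_C(y)\|^2\le\ip{x-y}{\PP_C(x)-\PP_C(y)}.
\end{equation}
The second is Moreau's decomposition: every vector is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone. In particular, for $v\in C$ and $a\in\HH$,
\begin{equation}\label{eq:angle}
\ip a\Delta\le d(a,\NN_C(v))\,\|\Delta\|\quad\forall\Delta\in\TT_C(v).
\end{equation}
The third is the formula
\begin{equation}\label{eq:zar}
\lim_{\rho\downarrow0}\rho^{-1}\big(\PP_C(v+\rho h)-v\big)=\PP_{\TT_C(v)}(h)\quad\forall v\in C,\ h\in\HH.
\end{equation}

If $C(t)\equiv C$ and $A_1$ is coercive, then~\eqref{P} is the equation $\dot u=(A_1+\NN_C)^{-1}(f-A_0u)$. Its right-hand side is Lipschitz in $u$, so every $u_0\in\HH$ has exactly one solution.

\begin{definition}
Let $C(t)\equiv C$ and let $A_1$ be coercive. The \emph{Lipschitz modulus} $L(T)=L_{A_0}(T)$ is the least number $L\ge1$ such that
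\begin{equation}\label{eq:L}
\max_{t\in[0,T]}\|u(t)-\tilde u(t)\|\le L\|u(0)-\tilde u(0)\|
\end{equation}
for every continuous $f$ and any two corresponding solutions with $u(0),\tilde u(0)\in C$.
\end{definition}

The function $L$ is nondecreasing, and $L(T)=O(\sqrt T)$ by~\cite[Theorem~3.2]{Thieu}. We say that the problem is in \emph{normal form} if $A_1=I$, $0\in C$, and $\spn C$ is dense in $\HH$.

\begin{lemma}\label{lem:normal}
Let $C(t)\equiv C$ and let $A_1$ be coercive.
\begin{itemize}
\item[\rm(a)] A change of variables independent of $A_0$ brings the problem into normal form on the closure $V$ of $\spn(C-C)$. It replaces $C$ by an affinely isomorphic set, and it acts on differences of solutions starting in $C$ by a fixed linear isomorphism. Hence it changes $L$ by a bounded factor. Every positive semidefinite operator on $V$ that is compact, or of rank one, comes from an operator $A_0$ of the same kind.
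\item[\rm(b)] In normal form, \eqref{eq:L} holds with $L=L(T)$ for all initial values in $\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $c\in C$ and put $B=(\PP_VA_1|_V)^{1/2}$. A solution starting in $C$ can be written as $u(t)=(1+t)c+B^{-1}\hat u(t)$ with $\hat u(t)\in V$. The inclusion in~\eqref{P} is tested only against vectors of $V$. It is therefore equivalent to the inclusion for $\hat u$ with the data
\[
\hat A_1=I,\quad \hat C=B(C-c),\quad \hat A_0=B^{-1}\PP_VA_0B^{-1},\quad \hat f=B^{-1}\PP_V\big(f-A_1c-(1+t)A_0c\big).
\]
Every continuous $\hat f$ arises in this way, and a given $\hat A_0$ arises from $A_0=B\hat A_0B\PP_V$.

(b) If $u$ is a solution for $f$, then $u+z$ is a solution for $f+A_0z$. So~\eqref{eq:L} holds whenever $u(0)-\tilde u(0)\in C-C$. By subdividing the segment between the initial values, it holds when the difference lies in $\R_+(C-C)=\spn C$. Continuity in the initial value gives the general case.
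\end{proof}

In normal form, \eqref{P} reads $\dot u=\PP_C(f-A_0u)$. By~\eqref{eq:firm}, the difference $w$ of two solutions satisfies the energy inequality used in~\cite{Thieu}:
\begin{equation}\label{eq:energy}
\|\dot w\|^2\le-\ip{A_0w}{\dot w}=-\frac12\frac d{dt}\|A_0^{1/2}w\|^2.
\end{equation}
Our lower bounds for $L$ come from linearizing around solutions with constant velocity.

\begin{lemma}\label{lem:lin}
Let the problem be in normal form. Fix $p\in\HH$ and put $\Pi_\rho(h)=\rho^{-1}(\PP_C(p+\rho h)-\PP_C(p))$. Suppose that $w$ is continuously differentiable and that $\Pi_\rho(-A_0w(t))\to\dot w(t)$ as $\rho\downarrow0$ for every $t\in[0,T]$. Then $\|w(T)\|\le L(T)\|w(0)\|$.
\end{lemma}

\begin{proof}
Put $v=\PP_C(p)$ and $f(t)=p+tA_0v$. The solution starting at $0$ is $tv$. The solution starting at $\rho w(0)$ is $tv+\rho w_\rho(t)$, where $\dot w_\rho=\Pi_\rho(-A_0w_\rho)$ and $w_\rho(0)=w(0)$. By Lemma~\ref{lem:normal}(b), $\|w_\rho(T)\|\le L(T)\|w(0)\|$. The maps $\Pi_\rho$ are nonexpansive and vanish at $0$. Gronwall's inequality and dominated convergence give
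\[
\|w_\rho(T)-w(T)\|\le e^{T\|A_0\|}\int_0^T\|\Pi_\rho(-A_0w)-\dot w\|\,dt\to0.\qedhere
\]
\end{proof}

\section{Sensitivity under Polyhedral Constraints}\label{sec:poly}

In this section neither $A_0$ nor $A_1$ is assumed to be coercive, so~\eqref{P} may have many solutions.

\begin{assumptionH}
\emph{There are a finite-dimensional subspace $V$ and vectors $n_1,\dots,n_m$ such that
\[
C(t)=\{v\in c(t)+V\mid \ip{n_i}v\le b_i(t),\ i=1,\dots,m\},\quad t\in[0,T],
\]
for some functions $c,b_1,\dots,b_m$. No regularity of these functions is required.}
\end{assumptionH}

For a finite set $E\subset\HH$, let $D_E(x)$ be the convex cone generated by $\{e\in E\mid\ip ex\le0\}$, where the empty set generates $\{0\}$. The next lemma is a form of the finite-length principle behind~\cite{DT,KV,GT}. We include a proof of the version that we need.

\begin{lemma}\label{lem:length}
For every finite set $E\subset\HH$ there is $\kappa_E\ge1$ with the following property. If $x:[s,t]\to\HH$ is absolutely continuous, $h$ is integrable, and $d(\dot x,D_E(x))\le h$ a.e., then
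\begin{equation}\label{eq:length}
\int_s^t\|\dot x\|\le\kappa_E\Big(\|x(s)\|+\int_s^th\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $0\notin E$, and we use induction on the number of elements of $E$. The case $E=\emptyset$ is trivial. Let $S=\spn E$. The curve $\PP_Sx$ satisfies the hypothesis, and $\|\dot x-\PP_S\dot x\|\le h$. So we may assume that $x$ takes values in $S$.

The hypothesis gives $\frac d{d\tau}\|x\|\le h$ a.e. Put $\mu=2h-\frac d{d\tau}\|x\|$ and $\Lambda=\|x(s)\|+\int_s^th$. Then
\begin{equation}\label{eq:mu}
\mu\ge h,\qquad\int_s^t\mu\le2\Lambda,\qquad\max_{[s,t]}\|x\|\le\Lambda.
\end{equation}

Fix a unit vector $\xi\in S$. The set $E_\xi=E\cap\xi^\perp$ is a proper subset of $E$. Choose $r_\xi\in(0,1)$ and $\gamma>0$ such that $|\ip ey|\ge\gamma\|e\|\|y\|$ whenever $e\in E\setminus E_\xi$ and $\|y-\xi\|\le r_\xi$.

Suppose that $\|x-\rho\xi\|\le\rho r_\xi$ on an interval $[t_0,t_1]$, for some $\rho>0$. At almost every time in this interval, $\dot x$ is within $h$ of a sum $p+q$ with $p\in D_{E_\xi}(x)$ and $q\in D_{E\setminus E_\xi}(x)$. Then $\frac d{d\tau}\|x\|\le h-\gamma\|q\|$, so $\|q\|\le\mu/\gamma$. Hence $d(\dot x,D_{E_\xi}(x))\le(1+1/\gamma)\mu$. Since $D_{E_\xi}(x)=D_{E_\xi}(x-\rho\xi)$, the induction hypothesis applies to $x-\rho\xi$. With $k_\xi=(1+1/\gamma)\kappa_{E_\xi}$, it gives
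\begin{equation}\label{eq:local}
\int_{t_0}^{t_1}\|\dot x\|\le k_\xi\Big(\|x(t_0)-\rho\xi\|+\int_{t_0}^{t_1}\mu\Big).
\end{equation}

Cover the unit sphere of $S$ by finitely many open balls with centers $\xi$ and radii $r_\xi/(4k_\xi)$. Let $k$ be the largest of the corresponding numbers $k_\xi$.

Assume first that $x$ has no zero. Given $t_0<t$, put $\rho=\|x(t_0)\|$ and choose a ball of the cover that contains $x(t_0)/\rho$. Let $t_1$ be the first later time at which $\|x-\rho\xi\|=\rho r_\xi$, and let $t_1=t$ if there is no such time. By~\eqref{eq:local}, the length $\ell$ of this arc satisfies
\[
\ell\le\frac{\rho r_\xi}4+k\int_{t_0}^{t_1}\mu.
\]
If $t_1<t$, then $\ell\ge\rho r_\xi/2$, and therefore $\ell\le2k\int_{t_0}^{t_1}\mu$. Start at $s$ and repeat this step. The procedure ends after finitely many steps, because $x$ has finite length and $\min\|x\|>0$. Summing and using~\eqref{eq:mu}, we obtain~\eqref{eq:length} with the constant $4k+1$.

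In general, apply this estimate to compact subintervals of each component of $\{x\ne0\}$, and let them exhaust the component. The curve $x$ vanishes at the left end of every component that does not contain $s$. Moreover, $\dot x=0$ a.e.\ on $\{x=0\}$. Summation over the components gives~\eqref{eq:length}.
\end{proof}

To apply the lemma, we split the difference of two velocities into parts with compatible signs. This device is familiar from the sensitivity analysis of linear programs~\cite{CGST}.

\begin{theorem}\label{thm:poly}
Under {\rm(H)}, there is a constant $\kappa$, depending only on $A_0,A_1,V,n_1,\dots,n_m$, with the following property. If $u\in\Sol(P,u_0)$ and $\Sol(P,\tilde u_0)\ne\emptyset$, then some $\bar u\in\Sol(P,\tilde u_0)$ satisfies
\[
\int_0^T\|\dot u(t)-\dot{\bar u}(t)\|\,dt\le\kappa\|u_0-\tilde u_0\|.
\]
In particular, the Hausdorff distance in $\mathcal C^0([0,T],\HH)$ between two nonempty solution sets is at most $(1+\kappa)\|u_0-\tilde u_0\|$.
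\end{theorem}

\begin{proof}
Choose finitely many linear functionals $\varphi_j,\psi_j$ on $V$ such that
\[
\ip{A_0g}{g'}=\sum_j\varphi_j(g)\varphi_j(g'),\qquad\ip{A_1g}{g'}=\sum_j\psi_j(g)\psi_j(g')\qquad\forall g,g'\in V.
\]
Let $\mathcal F$ consist of these functionals and of the functionals $\ip{n_i}\cdot$. For $y\in V$ put
\[
K(y)=\{g\in V\mid\ell(g)\in\R_+\ell(y)\ \ \forall\ell\in\mathcal F\}.
\]
This polyhedral cone contains $y$ and depends only on the signs of the numbers $\ell(y)$. Hence there is a finite set $G\subset V$ such that $G\cap K(y)$ generates $K(y)$ for every $y$. By Carath\'eodory's theorem, $y$ is a nonnegative combination of a linearly independent subset of $G\cap K(y)$. Taking the first such subset in a fixed ordering makes the coefficients Borel functions of $y$.

Take $\tilde u\in\Sol(P,\tilde u_0)$ and put $w=u-\tilde u$. Since $\dot w\in V$ a.e., we can write
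\[
\dot w(t)=\sum_{g\in G}\lambda_g(t)g,
\]
where the $\lambda_g\ge0$ are measurable and $\lambda_g(t)>0$ implies $g\in K(\dot w(t))$. For a.e.\ $t$ we also have
\[
\nu:=f-A_1\dot u-A_0u\in\NN_{C(t)}(\dot u),\qquad
\tilde\nu:=f-A_1\dot{\tilde u}-A_0\tilde u\in\NN_{C(t)}(\dot{\tilde u}).
\]

Fix such a time and a vector $g$ with $\lambda_g>0$. If $\ip{n_i}g>0$, then $\ip{n_i}{\dot{\tilde u}}<\ip{n_i}{\dot u}\le b_i(t)$. So $\dot{\tilde u}+\varepsilon g\in C(t)$ for small $\varepsilon>0$. In the same way, $\dot u-\varepsilon g\in C(t)$. Thus
\begin{equation}\label{eq:signs}
\ip{\tilde\nu}g\le0\le\ip\nu g,\qquad\text{and hence}\qquad\ip{A_0w}g\le-\ip{A_1\dot w}g.
\end{equation}
Furthermore, $\ip{A_1\dot w}g=\sum_j\psi_j(\dot w)\psi_j(g)\ge0$. Equality holds only if all $\psi_j(g)$ vanish, that is, only if $A_1g=0$. We draw two conclusions.

First, $\ip{A_0w}g\le0$. Hence $x=A_0^{1/2}w$ satisfies $\dot x\in D_E(x)$ a.e., where $E=A_0^{1/2}G$. By Lemma~\ref{lem:length},
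\begin{equation}\label{eq:xlength}
\int_0^T\|\dot x\|\le\kappa_E\|A_0\|^{1/2}\|u_0-\tilde u_0\|.
\end{equation}

Second, if $A_0g=0$, then $A_1g=0$. In this case $\ip{\nu-\tilde\nu}g=0$, so $\ip{\tilde\nu}g=0$ by~\eqref{eq:signs}. Therefore the function
\[
z(t)=\sum_{g\in G,\ A_0g=0}\lambda_g(t)g
\]
satisfies $A_0z=A_1z=0$ and $\ip{\tilde\nu}z=0$. Each number $\ip{n_i}z$ lies between $0$ and $\ip{n_i}{\dot w}$, so $\dot{\tilde u}+z\in C(t)$. It follows that $\tilde\nu\in\NN_{C(t)}(\dot{\tilde u}+z)$.

Compatibility of the signs also gives
\[
\sum_j|\varphi_j(\dot w)|=\sum_{g\in G}\lambda_g\sum_j|\varphi_j(g)|.
\]
The inner sum on the right is positive when $A_0g\ne0$, and $\sum_j\varphi_j(\dot w)^2=\|\dot x\|^2$. Hence $\|\dot w-z\|\le\kappa'\|\dot x\|$, where $\kappa'$ depends only on $G$ and the $\varphi_j$. In particular, $z$ is integrable. The function $\bar u(t)=\tilde u(t)+\int_0^tz$ satisfies $f-A_1\dot{\bar u}-A_0\bar u=\tilde\nu$, so it belongs to $\Sol(P,\tilde u_0)$. Since $\dot u-\dot{\bar u}=\dot w-z$, the assertion follows from~\eqref{eq:xlength}.
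\end{proof}

\section{Lower Bounds for the Other Constraint Sets}\label{sec:lower}

From now on $C(t)\equiv C$. We begin with operators of rank one, for which the modulus can be read off from the projection onto $C$. Fix a unit vector $a$. For $p\in\HH$, the curve $\gamma_p(s)=\PP_C(p+sa)$ is Lipschitz, so it is differentiable a.e. By~\eqref{eq:firm}, every one-sided derivative $q$ of $\gamma_p$ satisfies $\|q\|^2\le\ip aq$. Put
\[
\Phi_T(q)=\frac{T\|q\|}{1+T\ip aq}.
\]

\begin{proposition}\label{prop:rankone}
Let the problem be in normal form, with $A_0=a\otimes a$ and $\|a\|=1$.
\begin{itemize}
\item[\rm(a)] If $q$ is a right derivative of some $\gamma_p$, then $L(T)\ge\Phi_T(q)-1$. In particular, if $v\in C$ and $\theta=d(\pm a,\NN_C(v))>0$ for either sign, then
\begin{equation}\label{eq:theta}
L(T)\ge\tfrac12\sqrt T-1\quad\text{for }T=\theta^{-2}.
\end{equation}
\item[\rm(b)] If $\Phi_T(\dot\gamma_p(s))\le\Gamma$ for every $p$ and a.e.\ $s$, then $L(T)\le1+2\Gamma$.
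\end{itemize}
\end{proposition}

\begin{proof}
(a) By moving $p$, we may assume that the derivative is taken at $s=0$. Put $\beta=\ip aq$ and $w(t)=-a+q\int_0^te^{-\beta\tau}d\tau$. Then $-A_0w(t)=e^{-\beta t}a$ and $\dot w(t)=e^{-\beta t}q$, so Lemma~\ref{lem:lin} applies. Since $\int_0^Te^{-\beta\tau}d\tau\ge T/(1+\beta T)$, we get $L(T)\ge\Phi_T(q)-1$.

For $p=v\in C$, formula~\eqref{eq:zar} gives $q=\PP_{\TT_C(v)}(a)$. With $\theta=d(a,\NN_C(v))$, Moreau's decomposition yields $\|q\|=\theta$ and $\ip aq=\theta^2$. This proves~\eqref{eq:theta} for the plus sign. Replacing $a$ by $-a$ does not change $A_0$.

(b) Integrating $\|\dot\gamma_p\|\le\Gamma(1/T+\ip a{\dot\gamma_p})$ gives
\[
\|\gamma_p(s)-\gamma_p(0)\|\le\Gamma\big(|s|/T+|\ip a{\gamma_p(s)-\gamma_p(0)}|\big)\quad\forall s\in\R.
\]
Let $w=\tilde u-u$ be a difference of solutions, and put $x=-\ip aw$. At each time, $\dot w=\gamma_p(x)-\gamma_p(0)$ with $p=f-A_0u$. Hence $\|\dot w\|\le\Gamma(|x|/T+|\dot x|)$. By~\eqref{eq:energy}, $|x|$ is nonincreasing, so $x$ is monotone and $\int_0^T|\dot x|\le|x(0)|$. Thus $\int_0^T\|\dot w\|\le2\Gamma\|w(0)\|$.
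\end{proof}

\begin{example}
Let $\HH=\R^n$ with $n\ge2$, and let $A_1=I$ and $A_0=a\otimes a$ with $\|a\|=1$. For the speed limit $C=[-1,1]^n$, the modulus is bounded by Theorem~\ref{thm:poly}. For the Euclidean unit ball, $d(a,\NN_C(v))$ takes every value in $(0,1]$. So $L(T)\ge\frac12\sqrt T-1$ for all $T\ge1$.
\end{example}

The infimum of the positive values of $d(a,\NN_C(v))$ is the sharpness modulus studied in~\cite{BBNT}. For a nonpolyhedral set it vanishes in some direction.

\begin{lemma}\label{lem:normals}
Let $C\subset\R^n$ be a closed convex set with nonempty interior that is not a polyhedron. Then there are a unit vector $a$ and points $v_k\in C$ such that the numbers $\theta_k=d(a,\NN_C(v_k))$ are positive and tend to $0$.
\end{lemma}

\begin{proof}
By~\cite[Theorem~18.8]{Roc}, $C$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique. There must be infinitely many such half-spaces. So there are distinct unit vectors $n_k$ and points $v_k\in C$ with $\NN_C(v_k)=\R_+n_k$. After passing to a subsequence, $n_k\to a$ and $n_k\ne a$ for all $k$. Then $0<\theta_k\le\|a-n_k\|$.
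\end{proof}

\begin{theorem}\label{thm:finite}
Let $A_1$ be coercive, and let $C$ be finite-dimensional and not a polyhedron. Then there is an operator $A_0$ of rank one with the following properties.
\begin{itemize}
\item[\rm(a)] $\limsup_{T\to\infty}L(T)/\sqrt T>0$.
\item[\rm(b)] For every $\varepsilon>0$, there are a continuous $f$ on $[0,\infty)$ and two solutions $u,\tilde u$ starting in $C$ such that $\|u(0)-\tilde u(0)\|<\varepsilon$ and $\sup_{t\ge0}\|u(t)-\tilde u(t)\|=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, we may assume the normal form. Then $\HH$ is finite-dimensional and $C$ has an interior point $c$. Take $a,v_k,\theta_k$ from Lemma~\ref{lem:normals}, and put $A_0=a\otimes a$. Assertion~(a) follows from~\eqref{eq:theta}.

To prove~(b), let $v:[0,\infty)\to C$ be a continuous function, to be chosen below. Then $u(t)=c+\int_0^tv$ is a solution for $f=v+A_0u$. Let $\tilde u$ be the solution starting at $c-\rho a\in C$, where $\rho>0$ is as small as we wish. Put $w=\tilde u-u$ and $x=-\ip aw$. Then
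\[
\dot w=\PP_C(v+xa)-v,\qquad x(0)=\rho.
\]
By~\eqref{eq:firm}, $x$ stays positive and $-x\le\dot x\le0$.

Put $t_1=0$ and $v(0)=c$. Suppose that $v$ has been defined on $[0,t_j]$, and put $x_j=x(t_j)$. Choose $k$ with $\theta_k\le x_j/(3j)$. On $[t_j,t_j+1]$, move $v$ linearly to $v_k$. Then $x(t_j+1)\ge x_j/e>x_j/3$.

Next keep $v=v_k$. Since $a\notin\NN_C(v_k)$, inequality~\eqref{eq:firm} shows that $\dot x=-\ip a{\PP_C(v_k+xa)-v_k}$ is a continuous negative function of $x>0$. So $x$ would tend to $0$ if $v$ were kept fixed forever. Let $t_{j+1}$ be the time at which $x$ has decreased from $x(t_j+1)$ by $x_j/3$. The increment $\Delta=w(t_{j+1})-w(t_j+1)$ lies in $\TT_C(v_k)$, and $\ip a\Delta=x_j/3$. By~\eqref{eq:angle}, $\|\Delta\|\ge j$. Since $t_j\to\infty$, this defines $v$ on $[0,\infty)$, and $w$ is unbounded.
\end{proof}

In infinite dimensions the unit normals need not accumulate. A different argument shows that even a half-space fails to be stable uniformly in time.

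\begin{theorem}\label{thm:infinite}
Let $A_1$ be coercive, and let $C$ be infinite-dimensional and not an affine subspace. Let $\eta$ be a positive function with $\eta(T)\to0$ as $T\to\infty$. Then there is a compact operator $A_0$ such that
\[
\limsup_{T\to\infty}\frac{L(T)}{\eta(T)\sqrt T}=\infty.
\]
\end{theorem}

\begin{proof}
We may assume the normal form, so that $C\ne\HH$. Let $\mathcal K$ be the set of compact, symmetric, positive semidefinite operators. It is complete in the operator norm. For $j\in\mathbb N$ put
\[
U_j=\{A\in\mathcal K\mid L_A(T)>j\eta(T)\sqrt T\text{ for some }T\ge j\}.
\]
Solutions depend continuously on the operator, so $L_A(T)$ is a supremum of continuous functions of $A$. Hence $U_j$ is open. By Baire's theorem, it suffices to show that $U_j$ is dense.

Since $C\ne\HH$, there is $n_0\ne0$ such that $\ip{n_0}\cdot$ is bounded above on $C$. The operators of finite rank whose range does not contain $n_0$ are dense in $\mathcal K$. Indeed, one can approximate by an operator of finite rank and then conjugate it by a rotation close to the identity. Fix such an operator $A$, and let $W$ be its range.

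\emph{Step 1: a slice of $C$.} Choose $y$ in the relative interior of the finite-dimensional convex set $\PP_W(C)$, and put $S=C\cap(y+W^\perp)$. Since $n_0\notin W$, we have $S\ne y+W^\perp$.

The set $S$ has at least two points. To see this, note that $C$ contains a simplex of dimension greater than $\dim W$. So it contains points $z\ne z'$ with $\PP_Wz=\PP_Wz'$. By the choice of $y$, we can write $y=\tau\PP_Wz+(1-\tau)\PP_Wz''$ with $z''\in C$ and $\tau\in(0,1)$. Then $\tau z+(1-\tau)z''$ and $\tau z'+(1-\tau)z''$ both belong to $S$.

Let $v$ be the projection onto $S$ of a point of $(y+W^\perp)\setminus S$. The closed convex cone $N=\NN_S(v)\cap W^\perp$ is neither $\{0\}$ nor $W^\perp$. Since $W^\perp\setminus\{0\}$ is connected, $N$ has a nonzero boundary point relative to $W^\perp$. Take $b\in W^\perp\setminus N$ so close to this point that $\PP_N(b)\ne0$. Both terms of the Moreau decomposition of $b$ in $W^\perp$ are then nonzero. Normalizing them, we obtain orthogonal unit vectors
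\[
n\in N,\qquad k\in\TT_S(v)\subset\TT_C(v)\cap W^\perp.
\]

The function $y'\mapsto\sup\{\ip nz\mid z\in C,\ \PP_Wz=y'\}$ is concave on $\PP_W(C)$. At the relative interior point $y$ it has the finite value $\ip nv$. Hence it is finite on $\PP_W(C)$ and has a supergradient $\xi\in W$ at $y$. This means that
\[
n-\xi\in\NN_C(v).
\]
Write $\xi=A^{1/2}\zeta$ with $\zeta\in W$.

\emph{Step 2: a perturbation of $A$.} Let $\varepsilon>0$ satisfy $4\varepsilon\|\zeta\|^2\le1$. For $T\ge1/\varepsilon$, put
\[
\theta=(\varepsilon T)^{-1/2},\qquad a=n+\theta k,\qquad A'=A+\varepsilon\,a\otimes a.
\]
Then $\|A'-A\|\le2\varepsilon$. Let $w$ solve $\dot w=\PP_{\TT_C(v)}(-A'w)$ with $w(0)=-n$.

Since $\ip{A'w}{\dot w}=-\|\dot w\|^2$, we have $\|A^{1/2}w\|^2\le\ip{A'w(0)}{w(0)}=\varepsilon$. Hence $|\ip\xi w|\le1/2$. Since $\dot w\in\TT_C(v)$, we also have $\ip{n-\xi}w\le\ip{n-\xi}{w(0)}=-1$. Therefore $\ip nw\le-1/2$ at all times.

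Now $-A'w-\dot w\in\NN_C(v)$, while $k\in\TT_C(v)$ and $Ak=0$. Consequently,
\[
\frac d{dt}\ip kw\ge-\ip{A'w}k=-\varepsilon\theta\ip aw\ge\varepsilon\theta\Big(\frac12-\theta\ip kw\Big).
\]
As $\ip k{w(0)}=0$ and $\varepsilon\theta^2T=1$, it follows that
\[
\ip k{w(T)}\ge\frac{1-e^{-1}}{2\theta}\ge\frac{\sqrt{\varepsilon T}}4.
\]
By~\eqref{eq:zar} and Lemma~\ref{lem:lin} with $p=v$, we get $L_{A'}(T)\ge\sqrt{\varepsilon T}/4$. Choosing $T\ge\max\{j,1/\varepsilon\}$ with $j\eta(T)<\sqrt\varepsilon/4$ gives $A'\in U_j$. Since $\varepsilon$ can be arbitrarily small, $U_j$ is dense.
\end{proof}

We can now characterize the sets for which the order $\sqrt T$ can be lowered.

\begin{theorem}\label{thm:char}
Let $A_1$ be coercive and let $C\subset\HH$ be nonempty, closed and convex. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $C$ is an affine subspace or a finite-dimensional polyhedron.
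\item[\rm(b)] $\sup_{T>0}L_{A_0}(T)<\infty$ for every $A_0$.
\item[\rm(c)] There is a positive function $\eta$ with $\eta(T)\to0$ such that, for every compact $A_0$, one has $L_{A_0}(T)=O(\eta(T)\sqrt T)$ as $T\to\infty$. The implied constant may depend on $A_0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $C$ is an affine subspace, then $C=\HH$ in normal form. Differences of solutions then satisfy $\dot w=-A_0w$, so their norms do not increase. If $C$ is a finite-dimensional polyhedron, Theorem~\ref{thm:poly} applies and solutions are unique. Thus (a) implies (b). Taking $\eta(T)=T^{-1/2}$ shows that (b) implies (c). Finally, (c) implies (a) by Theorems~\ref{thm:finite} and~\ref{thm:infinite}.
\end{proof}

Without coercivity, the conclusion of Theorem~\ref{thm:poly} fails for nonpolyhedral bodies already on a fixed interval.

\begin{proposition}\label{prop:inviscid}
Let $C\subset\HH=\R^n$ be a compact convex set with nonempty interior that is not a polytope, and let $A_1=0$. There is an operator $A_0$ of rank one with the following property. For any $T,\kappa>0$, one can find an affine $f$ and points $u_0,\tilde u_0\in C$ whose solution sets are nonempty and have Hausdorff distance in $\mathcal C^0([0,T],\HH)$ greater than $\kappa\|u_0-\tilde u_0\|$.
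\end{proposition}

\begin{proof}
Take $a,v_k,\theta_k$ from Lemma~\ref{lem:normals}, put $A_0=a\otimes a$, and fix $k$ with $1/\theta_k>\kappa+1$. Let $z$ maximize $\ip a\cdot$ on $C$. Then $\sigma=\ip a{z-v_k}>0$. Choose an interior point $u_0$ of $C$ and $\rho\in(0,\sigma T]$ such that $\tilde u_0=u_0-\rho a\in C$. The function $u(t)=u_0+tv_k$ is a solution for $f=A_0u$.

A function $\tilde u=u+w$ satisfies the inclusion if and only if $xa\in\NN_C(\dot{\tilde u})$ a.e., where $x=-\ip aw$. One solution starting at $\tilde u_0$ has velocity $z$ up to the time $\rho/\sigma$ and velocity $v_k$ afterwards. For every solution starting at $\tilde u_0$, we have $\dot x=-\sigma$ as long as $x>0$, so $x(\rho/\sigma)=0$. Thus $\Delta=w(\rho/\sigma)-w(0)$ lies in $\TT_C(v_k)$ and satisfies $\ip a\Delta=\rho$. By~\eqref{eq:angle}, $\|w(\rho/\sigma)\|\ge\rho/\theta_k-\rho>\kappa\rho$.
\end{proof}

\section{Growth Orders of the Lipschitz Modulus}\label{sec:growth}

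Theorem~\ref{thm:char} leaves no intermediate rate when $A_0$ is allowed to vary. We now fix both $C$ and $A_0$. Call a function $\omega$ on $[1,\infty)$ \emph{admissible} if $\omega$ is nondecreasing, $\omega(T)/T$ is nonincreasing, and $1\le\omega(T)\le\sqrt T$. Examples are $T^\beta$ with $0\le\beta\le1/2$, and $1+\frac12\log T$.

\begin{theorem}\label{thm:necessary}
If $A_1$ is coercive and $C$ is finite-dimensional, then for every $A_0$ there is an admissible function $\omega$ with $L\asymp\omega$.
\end{theorem}

\begin{proof}
Assume the normal form, so that $\HH$ is finite-dimensional. Let $M(T)$ be the least nonnegative constant such that
\[
\|w(t)-w(0)\|\le M(T)\|A_0^{1/2}w(0)\|\quad\forall t\in[0,T]
\]
for every $f$ and every difference $w$ of two solutions with initial values in $\HH$. By~\eqref{eq:energy}, $M(T)\le\sqrt{T/2}$ and $\|A_0^{1/2}w\|$ is nonincreasing. Shifting time, we obtain $M(S+T)\le M(S)+M(T)$. The function $M$ is also nondecreasing.

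Clearly $L\le1+\|A_0\|^{1/2}M$. Adding a vector of $\ker A_0$ to a solution gives a solution for the same $f$. So in the definition of $M$ we may assume that $w(0)\perp\ker A_0$. On this subspace $\|w(0)\|\le c\|A_0^{1/2}w(0)\|$ for some constant $c$, and hence $M\le c(L+1)$. Thus $L\asymp1+M$.

Put $\omega_0(T)=\sup_{S\ge1}(1+M(S))\min\{1,T/S\}$. This function is nondecreasing, and $\omega_0(T)/T$ is nonincreasing. For $S\ge T$, subadditivity gives $1+M(S)\le2(S/T)(1+M(T))$. Hence
\[
1+M(T)\le\omega_0(T)\le2(1+M(T))\le4\sqrt T\quad\forall T\ge1.
\]
The function $\omega(T)=\min\{\omega_0(T),\sqrt T\}$ has the required properties.
\end{proof}

There is no further restriction. Proposition~\ref{prop:rankone} reduces the question to a balance between the drift $\|q\|$ and the decay rate $\ip aq$, as in the families of triangular matrices with sublinear growth discussed in~\cite{GZ,VM}. The task is to produce the desired balance with a single convex set, while controlling all other derivatives of its projection. We do this by partly flattening a truncated paraboloid along a sequence of thin strips.

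\begin{theorem}\label{thm:all}
Let $\HH=\R^3$, $A_1=I$ and $A_0=\operatorname{diag}(1,0,0)$. For every admissible $\omega$, there is a compact convex set $C$ with nonempty interior such that
\[
\frac{\omega(T)}{160}\le L(T)\le7\omega(T)\quad\forall T\ge1.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the set.} For $k\ge1$ put $\varepsilon_k=2^{-k}\omega(2^k)$, so that $\varepsilon_k\le2^{-k/2}$. Choose distinct points $y_k\in(\varepsilon_k/2,\varepsilon_k)$. They accumulate only at $0$. So there are open intervals $J_k$ with pairwise disjoint closures such that $y_k\in J_k\subset(\varepsilon_k/2,\varepsilon_k)$ and $J_k$ has length at most $4^{-k}$.

Let $m=2^k$ on $J_k$ and $m=1$ elsewhere, and put $R(y)=\int_0^ym$. Then $R$ is an increasing homeomorphism of $\R$, and $|y|\le|R(y)|\le|y|+1$. Define a convex function $\chi\ge0$ by $\chi(0)=0$ and $\chi'=R^{-1}$. The function $\chi'$ is $1$-Lipschitz, and away from $0$ it is locally piecewise affine. Its slope is $2^{-k}$ where $\chi'\in J_k$, and $1$ on the other pieces. Set
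\[
C=\Big\{v\in\R^3\ \Big|\ 0\le v_1\le1,\ \ v_1+\tfrac12v_2^2+\chi(v_3)\le4\Big\}.
\]
This set is compact and convex, contains $0$, and has interior points. So the problem is in normal form, with $a=(1,0,0)$.

Write $y=\chi'(v_3)$. If $|y|\le1$, then $|v_3|\le2$ and $\chi(v_3)\le v_3y\le2$. Hence, at every point of $C$ where the last constraint is active,
\begin{equation}\label{eq:lateral}
v_2^2+y^2\ge1,\qquad v_2^2\le8.
\end{equation}

\emph{Step 2: the derivatives of the projection.} Fix $p$ and put $v(s)=\gamma_p(s)$. Consider a point $s$ where the Lipschitz functions $v$ and $y$ are differentiable, and put $q=\dot v(s)$.

If $v_1(s)\in\{0,1\}$, then $v_1$ has an extremum at $s$. So $q_1=0$, and $\|q\|^2\le q_1$ gives $q=0$. If $0<v_1(s)<1$, then near $s$ we have
\[
p+sa-v=\lambda(1,v_2,y),\qquad\lambda=p_1+s-v_1\ge0.
\]
Suppose that $\lambda(s)=0$. Then $v=p+sa$. Except for at most one value of $s$, this is an interior point of $C$, and $q=a$. In the cases $q=0$ and $q=a$ we have $\Phi_T(q)\le1$.

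Suppose now that $\lambda(s)>0$. The last constraint is active near $s$, and differentiation gives
\[
q_1=1-\dot\lambda,\qquad(1+\lambda)q_2=-\dot\lambda v_2,\qquad q_3+\lambda\dot y=-\dot\lambda y,\qquad q_1+v_2q_2+yq_3=0.
\]
If $y\ne0$, then $\dot y=\delta q_3$, where $\delta$ is a one-sided slope of $\chi'$. So either $\delta=1$, or $\delta=2^{-k}$ and $y\in\overline{J_k}$. If $y=0$, the third equation and the inequality $q_3\dot y\ge0$ give $q_3=\dot y=0$, and we take $\delta=1$. Solving the system, we find
\[
q=\frac{\hat q}{1+D},\qquad\hat q=\Big(D,\,-\frac{v_2}{1+\lambda},\,-\frac y{1+\lambda\delta}\Big),\qquad D=\frac{v_2^2}{1+\lambda}+\frac{y^2}{1+\lambda\delta}.
\]
Therefore
\begin{equation}\label{eq:Phi}
\Phi_T(q)=\frac{T\|\hat q\|}{1+(T+1)D}\le\big(|\hat q_1|+|\hat q_2|+|\hat q_3|\big)\min\{T,1/D\}.
\end{equation}

\emph{Step 3: the upper bound.} Since $\delta\le1$, we have $D\ge(v_2^2+y^2)/(1+\lambda)$. By~\eqref{eq:lateral}, each of the first two terms on the right of~\eqref{eq:Phi} contributes at most $1$. If $\delta=1$, so does the third. If $\delta=2^{-k}$, then $0<y\le\varepsilon_k$, and the third term contributes at most
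\[
\frac{\varepsilon_k}{1+\lambda\delta}\min\{T,1+\lambda\}\le\varepsilon_k\min\{T,2^k\}=\omega(2^k)\min\{2^{-k}T,1\}\le\omega(T).
\]
The last inequality uses both monotonicity properties of $\omega$. Thus $\Phi_T(\dot\gamma_p(s))\le2+\omega(T)$ for every $p$ and a.e.\ $s$. Proposition~\ref{prop:rankone}(b) gives $L(T)\le5+2\omega(T)\le7\omega(T)$.

\emph{Step 4: the lower bound.} Let $T=2^k$ with $k\ge1$. Take $v_1=1/2$ and $v_3=R(y_k)$, and choose $v_2>0$ so that the last constraint is active. Put $p=v+T(1,v_2,y_k)$. Then $\PP_C(p)=v$. Near $v$, the boundary of $C$ is a smooth quadric, so $\gamma_p$ is smooth near $0$ by the implicit function theorem. Step~2 applies with $\lambda=T$ and $\delta=1/T$. Since $y_k^2\le1/T$, we get
\[
(T+1)D\le8+\frac{T+1}{2T}\le9,\qquad T|\hat q_3|=\frac{Ty_k}2\ge\frac{\omega(T)}4.
\]
Hence $\Phi_T(q)\ge\omega(T)/40$. By Proposition~\ref{prop:rankone}(a), $2L(T)\ge L(T)+1\ge\omega(T)/40$.

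For $2^k\le T<2^{k+1}$ we have $L(T)\ge L(2^k)$ and $\omega(T)\le2\omega(2^k)$, which gives the stated bound. For $1\le T<2$ it follows from $L\ge1$.
\end{proof}

Dimension three cannot be lowered, because in the plane there is a gap.

\begin{theorem}\label{thm:plane}
If $A_1$ is coercive and $\dim C\le2$, then for every $A_0$ either $L$ is bounded or $\limsup_{T\to\infty}L(T)/\sqrt T>0$.
\end{theorem}

\begin{proof}
Closed convex sets of dimension at most one are polyhedra. So we may assume the normal form with $\HH=\R^2$. If $A_0$ is zero or coercive, then $L$ is bounded by~\eqref{eq:energy}. Otherwise $A_0=\tau\,a\otimes a$ with $\tau>0$ and $\|a\|=1$. Replacing $u(t)$ by $\tau u(t/\tau)$ shows that $L_{A_0}(T)=L_{a\otimes a}(\tau T)$, so we may take $\tau=1$.

Let $\Theta$ be the set of positive values of $d(\pm a,\NN_C(v))$ for $v\in C$. If $\inf\Theta=0$, the second alternative holds by~\eqref{eq:theta}. Suppose that $\inf\Theta>0$.

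Let $q=\dot\gamma_p(s)\ne0$ and $v=\gamma_p(s)$, and put $\theta=\ip aq/\|q\|>0$. We claim that $\theta\in\Theta$. If $v$ is an interior point of $C$, then $q=a$ and $\theta=1=d(a,\NN_C(v))$. Let $v$ be a boundary point. The derivative is two-sided, so $\pm q\in\TT_C(v)$. Hence the nonzero cone $\NN_C(v)$ lies in the line $q^\perp$. It therefore contains the orthogonal projection onto this line of $a$ or of $-a$. For that sign, $d(\pm a,\NN_C(v))=\theta$, which proves the claim.

It follows that $\Phi_T(q)\le1/\theta\le1/\inf\Theta$ for all $T$. By Proposition~\ref{prop:rankone}(b), $L$ is bounded.
\end{proof}

Our results leave the following questions open.

\medskip
\noindent\textbf{Question 1.} \emph{If $C\subset\R^n$ is semialgebraic and $A_1$ is coercive, is $L(T)\asymp T^\beta$ with a rational $\beta$, whatever the rank of $A_0$?}

\medskip
\noindent\textbf{Question 2.} \emph{For which infinite-dimensional sets $C$ is there an operator $A_0$ with $\limsup_{T\to\infty}L(T)/\sqrt T>0$?}

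\section{Conclusions}

For a fixed constraint set and a coercive $A_1$, the order $\sqrt T$ in Thieu's estimate can be replaced by a smaller one, valid for all $A_0$ and uniform in $f$, only for affine subspaces and finite-dimensional polyhedra. For these sets the modulus is bounded. For finite-dimensional polyhedra, a bound of the same kind holds between nonempty solution sets without any coercivity. For a single process with a finite-dimensional constraint, the growth orders are exactly the admissible functions, and dimension three is necessary and sufficient to realize them all.

\end{document}
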